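# BACKWARD STABLE SOLUTION OF THE INDEFINITE LEAST SQUARES PROBLEM AT THE COST OF ONE HYPERBOLIC QR FACTORIZATION

Claude

*Autonomous unpublished manuscript*

**Abstract.** Bojanczyk, Higham, and Patel solve the $m\times n$ indefinite least squares problem by hyperbolic QR factorization in about $2n^2(m-n/3)$ flops. They prove forward stability under an assumption that is now known to fail in general. We show that the same factorization yields a backward stable solution with $O(mn)$ further flops. The transformations are applied to the right-hand side forwards and then in reverse, a scalar correction is made, and the back substitution uses the triangular factor available before any hyperbolic rotation. In the standard model of arithmetic, with unit roundoff $u$ and $mnu$ below an absolute constant, we prove that whenever the factorization runs to completion the computed vector is the unique minimizer of a problem whose data have columnwise relative perturbations $O(mnu)$. No condition number appears in the hypotheses or the bounds. Breakdown can occur only if a perturbation of the same order gives a problem without a unique minimizer. The method also exploits sparsity, and it requires $O(mw^2)$ flops for row bandwidth $w$.

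**Key words.** indefinite least squares problem, hyperbolic QR factorization, downdating, rounding error analysis, backward stability, sparse matrix

**AMS subject classifications.** 65F20, 65G50, 65F50

## 1. Introduction

Given $A\in\mathbb R^{m\times n}$ and $b\in\mathbb R^m$, the indefinite least squares (ILS) problem is

$$
\min_x\,(b-Ax)^TJ(b-Ax),\qquad J=\begin{bmatrix}I_p&0\\0&-I_q\end{bmatrix},\qquad p+q=m. \tag{1.1}
$$

We write $A_1,b_1$ for the first $p$ rows of the data and $A_2,b_2$ for the last $q$. The stationary points are the solutions of the normal equations

$$
A^TJ(b-Ax)=0, \tag{1.2}
$$

and there is a unique minimizer precisely when

$$
A^TJA\ \text{ is positive definite.} \tag{1.3}
$$

We take $q\ge1$ and assume two consequences of (1.3): that $p\ge n$ and that the columns $a_j$ of $A$ are nonzero. The problem arises in total least squares, in $H^\infty$ smoothing, and when observations are removed from a least squares problem.

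Several backward stable direct methods are known. The QR-Cholesky method of Chandrasekaran, Gu, and Sayed [4] forms an orthonormal basis $Q$ for the range of $A$ and factorizes $Q^TJQ$, at a cost of $n^2(5m-n)$ flops. Xu [12] gives a cheaper method that first normalizes $A$ and then computes a hyperbolic QR factorization of the normalized matrix. His error analysis is to first order. Mastronardi and Van Dooren [9] give a backward stable algorithm that also allows equality constraints. Further algorithms are studied by Bojanczyk [1]; we have not been able to consult that paper, and our comparisons do not cover it.

Bojanczyk, Higham, and Patel [3] apply hyperbolic QR factorization directly to $A$. This takes only $2n^2(m-n/3)$ flops, the same as Householder QR factorization for an ordinary least squares problem. Their main result is that the method is forward stable provided that a certain perturbation bound is nearly attainable. Grcar [6] later showed that this bound can be an arbitrarily large overestimate. Backward stability of the solution is not established in [3].

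Here we keep the factorization of [3] and change how the solution is recovered from it, at an extra cost of $4qn+O(m)$ flops. Let $u$ be the unit roundoff, and let $mnu$ be below an absolute constant. We prove (Theorem 4.3) that if the factorization runs to completion, then the computed $\widehat x$ is the unique minimizer of the ILS problem with data $A+\Delta A$ and $b+\Delta b$, where

$$
\|\Delta a_j\|_2\le 13\epsilon\|a_j\|_2\quad(j=1\colon n),\qquad \|\Delta b\|_2\le18\epsilon\|b\|_2, \tag{1.4}
$$

and $\epsilon=O(mnu)$. These bounds have the same form as those for Householder QR solution of the ordinary least squares problem [7, Thm. 20.3]. No higher order terms are neglected, and positive definiteness of $(A+\Delta A)^TJ(A+\Delta A)$ is part of the conclusion. Forward stability follows with no attainability assumption. The theorem concerns the modified solution phase; we make no claim of backward stability for the one in [3].

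As in [4] and [12], stability comes from working in a well conditioned basis for the range of $A$. Our observation is that the transformations in the factorization already represent such a basis, together with a factorization of its indefinite Gram matrix, so neither has to be formed. For dense problems this saves a factor 2.5–3 over the QR-Cholesky method. For banded problems the explicit basis is generally full, and the saving is in the order of complexity.

Section 2 contains the perturbation results that we need. The method is described in section 3 and analyzed in section 4. Section 5 treats sparse problems and sequential downdating.

## 2. Perturbation theory

From now on $\|\cdot\|$ is the 2-norm, $e_j$ is the $j$th unit vector, $[v;v']$ is $v$ stacked on $v'$, and $0<\epsilon\le1/100$.

We first measure how close $A$ is to violating (1.3). Define

$$
\nu(v)=\sum_{j=1}^n|v_j|\,\|a_j\|,\qquad \omega(A)=\min_{v\ne0}\frac{\|A_1v\|-\|A_2v\|}{\nu(v)}. \tag{2.1}
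$$

Then (1.3) holds if and only if $\omega(A)>0$. A perturbation with $\|\Delta a_j\|\le\eta\|a_j\|$ for all $j$ changes the numerator by at most $\sqrt2\,\eta\,\nu(v)$, so it preserves (1.3) if $\sqrt2\,\eta<\omega(A)$. Conversely, suppose $\omega(A)>0$ and let $v$ attain the minimum. Subtracting $\omega(A)\operatorname{sign}(v_j)\|a_j\|A_1v/\|A_1v\|$ from column $j$ of $A_1$, for each $j$, makes the numerator zero. Thus $\omega(A)$ is, within a factor $\sqrt2$, the columnwise relative distance to a matrix violating (1.3).

Next suppose that we have an orthogonal $U\in\mathbb R^{p\times p}$, matrices $T=[t_1,\dots,t_n]$ and $C$ in $\mathbb R^{n\times n}$, a matrix $K\in\mathbb R^{q\times n}$, and vectors $f\in\mathbb R^n$, $g\in\mathbb R^{p-n}$ such that, for all $j$,

$$
\|A_1e_j-U[t_j;0]\|\le\epsilon\|a_j\|,\qquad \|b_1-U[f;g]\|\le\epsilon\|b\|, \tag{2.2a}
$$

$$
\|A_2e_j-Kt_j\|\le\epsilon\|t_j\|,\qquad C^TC+K^TK=I. \tag{2.2b}
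$$

Put $\beta=\|[f;b_2]\|$. Then

$$
\|C\|\le1,\qquad \|K\|\le1,\qquad \|t_j\|\le1.01\|a_j\|,\qquad \beta\le1.01\|b\|.
$$

If the errors in (2.2) were zero, the normal equations for nonsingular $T$ would reduce to

$$
C^TC\,Tx=f-K^Tb_2. \tag{2.3}
$$

The first lemma transfers perturbations of (2.3) to the data. The idea of absorbing a symmetric perturbation into a well conditioned basis comes from [4].

**Lemma 2.1.** *Let (2.2) hold, and suppose that $N\widetilde T\widehat x=\widetilde f-K^Tb_2$, where $N$ is symmetric and*

$$
\|N-C^TC\|\le18\epsilon,\qquad \|\widetilde t_j-t_j\|\le\epsilon\|t_j\|\quad(j=1\colon n),\qquad \|\widetilde f-f\|\le4\epsilon\beta .
$$

*Then $\widehat x$ satisfies the normal equations for data $\widetilde A=A+\Delta A$, $\widetilde b=b+\Delta b$ obeying (1.4), with $\Delta b_2=0$ and $\widetilde A^TJ\widetilde A=\widetilde T^TN\widetilde T$.*

*Proof.* The symmetric matrix $N+K^TK$ is within $18\epsilon\le0.18$ of $I$. It therefore has a positive definite square root $S$, and

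$$
\|S-I\|\le\frac{18\epsilon}{1+\sqrt{0.82}}\le10\epsilon,\qquad \|S^{-1}-I\|\le12\epsilon .
$$

Define

$$
\widetilde A_1=U\begin{bmatrix}S\widetilde T\\0\end{bmatrix},\qquad \widetilde A_2=K\widetilde T,\qquad \widetilde b_1=U\begin{bmatrix}S^{-1}\widetilde f\\g\end{bmatrix},\qquad \widetilde b_2=b_2 .
$$

Then

$$
\widetilde A^TJ\widetilde A=\widetilde T^T(S^2-K^TK)\widetilde T=\widetilde T^TN\widetilde T,\qquad \widetilde A^TJ\widetilde b=\widetilde T^T(\widetilde f-K^Tb_2),
$$

so the normal equations hold. Moreover,

$$
\begin{aligned}
\|\Delta A_1e_j\|&\le10\epsilon\|\widetilde t_j\|+\epsilon\|t_j\|+\epsilon\|a_j\|\le12.3\epsilon\|a_j\|,\\
\|\Delta A_2e_j\|&\le2\epsilon\|t_j\|\le2.1\epsilon\|a_j\|,\\
\|\Delta b\|&\le12\epsilon\|\widetilde f\|+4\epsilon\beta+\epsilon\|b\|\le18\epsilon\|b\|.
\end{aligned}
$$

These inequalities give (1.4). ∎

For $\widehat x$ to be the unique minimizer, $N$ must be positive definite. This does not follow from $N\approx C^TC$, because $C$ may be arbitrarily close to singular. The next lemma shows that it can be arranged by multiplying the solution by one scalar.

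The rank-one corrections in the proof are modeled on a lemma of Kiełbasiński and Schwetlick [7, Lem. 21.2]. That lemma assumes a bound on the conditioning. We avoid such a bound by making the scalar part of the algorithm.

**Lemma 2.2.** *Let $\|C\|\le1$ and $\beta\ge0$. Let $h,d,y\in\mathbb R^n$ satisfy*

$$
\|h-C^Td\|\le\epsilon(\|d\|+\beta),\qquad \|d-Cy\|\le\epsilon\|y\|, \tag{2.4}
$$

*with $y=0$ if $d=0$. Suppose that either*

(a) *$\|d\|\le1.02\beta$ and $\alpha=1$, or*

(b) *$d\ne0$, $\beta\le1.02\|d\|$, and $\alpha=\|d\|^2/\sigma$, where $\sigma\ne0$ and $|\sigma-h^Ty|\le3\epsilon\beta\|y\|$.*

*Then there are a symmetric positive definite $N$ and a vector $\widetilde h$ such that*

$$
N(\alpha y)=\widetilde h,\qquad \|N-C^TC\|\le18\epsilon,\qquad \|\widetilde h-h\|\le4\epsilon\beta .
$$

*Proof.* By (2.4) and the hypothesis, $y=0$ if and only if $d=0$. Let

$$
C_1=C+\frac{(d-Cy)y^T}{\|y\|^2},
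$$

with $C_1=C$ if $y=0$. Then $C_1y=d$ and $\|C_1-C\|\le\epsilon$. We construct $C_2$ and $\widetilde h$ with

$$
C_2(\alpha y)=d,\qquad C_2^Td=\widetilde h,\qquad \|C_2-C\|\le8\epsilon,\qquad\|\widetilde h-h\|\le4\epsilon\beta. \tag{2.5}
$$

In case (a) take $C_2=C_1$ and $\widetilde h=C_1^Td$. Then $\|\widetilde h-h\|\le\epsilon(2\|d\|+\beta)\le4\epsilon\beta$.

In case (b) take $\widetilde h=h+(\sigma-h^Ty)y/\|y\|^2$, so that $\widetilde h^Ty=\sigma$ and $\|\widetilde h-h\|\le3\epsilon\beta$. The vector $\rho=\widetilde h-C_1^Td$ satisfies

$$
\|\rho\|\le4\epsilon\beta+2\epsilon\|d\|\le7\epsilon\|d\|,\qquad \rho^Ty=\sigma-\|d\|^2 .
$$

Put $C_2=C_1+d\rho^T/\|d\|^2$. Then $\|C_2-C\|\le8\epsilon$, $C_2^Td=\widetilde h$, and $C_2y=(\sigma/\|d\|^2)d$. Hence (2.5) holds.

In either case, let $P$ be the orthogonal projector onto the orthogonal complement of $y$, and set

$$
N=C_2^TC_2+\epsilon P.
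$$

Then $N(\alpha y)=\widetilde h$ and $\|N-C^TC\|\le16\epsilon+64\epsilon^2+\epsilon\le18\epsilon$. The matrix $N$ is positive semidefinite. If $v^TNv=0$, then $v$ is a multiple of $y$ and $C_2v=0$. Since $C_2y=d/\alpha\ne0$ whenever $y\ne0$, this forces $v=0$. ∎

## 3. Two-sweep hyperbolic QR factorization method

A hyperbolic rotation with parameters $c,s$, where $c^2-s^2=1$, maps $(x_1,x_2)$ to $(cx_1-sx_2,\,-sx_1+cx_2)$. We always evaluate it in the mixed form used in [2] and [3]:

$$
y_1=cx_1-sx_2,\qquad y_2=-(s/c)y_1+x_2/c. \tag{3.1}
$$

The inverse rotation is evaluated by (3.1) with $s$ replaced by $-s$. An orthogonal transformation means a Householder reflection or a Givens rotation, constructed and applied in the standard way.

**Algorithm 1.** *This algorithm computes a hyperbolic QR factorization and saves its transformations.*

1. Reduce $A_1$ by orthogonal transformations to $[T;0]$, with $T\in\mathbb R^{n\times n}$ upper triangular. If some $t_{jj}=0$, report breakdown.
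2. Set $R=T$ and $Z=A_2$. For $j=1\colon n$:
   - Apply orthogonal transformations to the rows of $Z$ so that column $j$ has at most one nonzero, $z_{ij}$. If it has none, go to the next $j$.
   - Compute $\xi=z_{ij}/r_{jj}$. If the computed $1-\xi^2$ is not positive, report breakdown. Otherwise compute $c=1/\sqrt{1-\xi^2}$ and $s=c\xi$.
   - Apply (3.1) to the pairs $(r_{jk},z_{ik})$ for $k>j$. Replace $r_{jj}$ by $r_{jj}/c$ and $z_{ij}$ by $0$.

The *dense version* uses Householder QR factorization in step 1 and one reflection for each $j$ in step 2. This is the factorization of [3], apart from the formula for the new $r_{jj}$, a number that Algorithm 2 does not use.

Let $H_1,\dots,H_l$ be the transformations of step 2, of both kinds, acting on $\mathbb R^{n+q}$. In exact arithmetic,

$$
H_l\cdots H_1\begin{bmatrix}T\\A_2\end{bmatrix}=\begin{bmatrix}R\\0\end{bmatrix}. \tag{3.2}
$$

**Algorithm 2.** *Given the output of Algorithm 1, this algorithm solves the ILS problem.*

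1. Apply the transformations that reduced $A_1$ to $b_1$, obtaining $[f;g]$ with $f\in\mathbb R^n$.
2. (Forward sweep.) Compute $[d;d']=H_l\cdots H_1[f;b_2]$, with $d\in\mathbb R^n$.
3. (Reverse sweep.) Compute $[y;z]=H_1^{-1}\cdots H_l^{-1}[d;0]$, with $y\in\mathbb R^n$.
4. If $d^Td\le f^Tf+b_2^Tb_2$, set $\alpha=1$. Otherwise:
   - compute $\sigma=f^Ty-b_2^Tz$;
   - if $\sigma=0$, replace it by $u\|[f;b_2]\|_\infty\|y\|_\infty$;
   - set $\alpha=d^Td/\sigma$.
5. Solve $Tx=\alpha y$ by back substitution.

In both sweeps the transformations are applied one at a time.

The method of [3] stops after step 2 and solves $Rx=d$. For that $x$, (3.2) shows that $[y;z]=[Tx;A_2x]$ in exact arithmetic. Each $H_k$ preserves the bilinear form with matrix $\operatorname{diag}(I_n,-I_q)$, so $f^Ty-b_2^Tz=d^Td$ and $\alpha=1$. The two methods are therefore mathematically equivalent.

To see why their rounding errors differ, take $K=A_2T^{-1}$ and $C=RT^{-1}$ in (2.3). The forward sweep solves $C^Td=f-K^Tb_2$, and the reverse sweep solves $Cy=d$. We will show that the reverse sweep leaves a residual of order $u\|y\|=u\|Tx\|$, as Lemma 2.2 requires. For back substitution with $R$, the corresponding bound is of order $u\|T\|\|x\|$, which can be much larger.

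In the dense version the reverse sweep costs $4qn+O(n)$ flops and step 4 costs $O(m)$. Table 3.1 gives the leading terms of the total cost. The rows of $R$ may be discarded as they are produced, so only one triangular matrix is stored.

**Table 3.1.** *Leading terms of the operation counts for dense problems.*

| | QR-Cholesky [4] | Hyperbolic QR [3] | Algorithms 1 and 2 |
|---|---|---|---|
| General | $n^2(5m-n)$ | $2n^2(m-n/3)$ | $2n^2(m-n/3)$ |
| $m\approx n$ | $4n^3$ | $4n^3/3$ | $4n^3/3$ |
| $m\gg n$ | $5mn^2$ | $2mn^2$ | $2mn^2$ |

## 4. Rounding error analysis

We assume the standard model: each arithmetic operation and square root returns the exact result multiplied by $(1+\delta)^{\pm1}$, with $|\delta|\le u$. In particular, there is no underflow or overflow.

Let $\gamma_k=ku/(1-ku)$, and let $\widetilde\gamma_k$ denote $\gamma_{c_0k}$ for an absolute constant $c_0$. The symbol $\langle k\rangle$ stands for any number in $[(1-u)^k,(1-u)^{-k}]$, so $|\langle k\rangle-1|\le\gamma_k$. In this section $T,R,Z,f,g,d,y,z,\xi,c,s$, and $\sigma$ denote computed quantities.

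### 4.1. Combining transformations

For an orthogonal matrix $G$, write

$$
v'\approx_\mu Gv\qquad\text{if}\qquad\|v'-Gv\|\le\mu\min(\|v\|,\|v'\|).
$$

This relation is equivalent to $v\approx_\mu G^Tv'$. It is preserved when the same components are appended to $v$ and $v'$ and $G$ is extended by an identity matrix. A one-sided bound $\|v'-Gv\|\le\mu\|v\|$ with $\mu<1$ implies the relation with constant $\mu/(1-\mu)$.

These relations can be chained:

$$
v^{(k)}\approx_{\mu_k}G_kv^{(k-1)}\ \ (k=1\colon l)\quad\Longrightarrow\quad v^{(l)}\approx_\mu G_l\cdots G_1v^{(0)},\qquad \mu=\prod_{k=1}^l(1+\mu_k)-1. \tag{4.1}
$$

Indeed, the error introduced at step $k$ has norm at most $\mu_k\prod_{i<k}(1+\mu_i)\|v^{(0)}\|$, and these bounds sum to $\mu\|v^{(0)}\|$. Reading the chain backwards gives the bound $\mu\|v^{(l)}\|$.

The next lemma is the argument for nonoverlapping transformations in [3, sect. 4.1]; see also [10], [11]. We state it without reference to the direction in which the vectors are computed, so that one orthogonal matrix will describe the factorization and both sweeps. For $v\in\mathbb R^{n+q}$, let $v_+$ denote its first $n$ components and $v_-$ the rest.

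**Lemma 4.1.** *Let $v^{(0)},\dots,v^{(l)}\in\mathbb R^{n+q}$. Suppose that each step $k$ has one of two forms.*

(O) *$v_+^{(k)}=v_+^{(k-1)}$ and $v_-^{(k)}\approx_{\mu_k}P_kv_-^{(k-1)}$, with $P_k$ orthogonal.*

(H) *Only two components, $j\le n$ and $i>n$, may change, and for an orthogonal $\Gamma_k$,*

$$
[v_j^{(k-1)};v_i^{(k)}]\approx_{\mu_k}\Gamma_k[v_j^{(k)};v_i^{(k-1)}].
$$

*Suppose also that no index $j\le n$ occurs in two steps of type* (H). *Then, with $\mu$ as in (4.1),*

$$
\begin{bmatrix}v_+^{(0)}\\v_-^{(l)}\end{bmatrix}\approx_\mu G\begin{bmatrix}v_+^{(l)}\\v_-^{(0)}\end{bmatrix}, \tag{4.2}
$$

*where $G$ is orthogonal and depends only on the $P_k$, the $\Gamma_k$, and the index pairs.*

*Proof.* Define $\bar v^{(k)}$ as follows. Its last $q$ components are $v_-^{(k)}$. For $j\le n$, its $j$th component is $v_j^{(0)}$ if $j$ occurs in one of the first $k$ steps, and $v_j^{(l)}$ otherwise.

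If $j$ occurs in step $k$, then $v_j^{(k-1)}=v_j^{(0)}$ and $v_j^{(k)}=v_j^{(l)}$. Hence every step gives $\bar v^{(k)}\approx_{\mu_k}G_k\bar v^{(k-1)}$, where $G_k$ is $P_k$ or $\Gamma_k$ embedded in the identity.

An index $j$ that never occurs has $v_j^{(0)}=v_j^{(l)}$. Therefore $\bar v^{(0)}=[v_+^{(l)};v_-^{(0)}]$ and $\bar v^{(l)}=[v_+^{(0)};v_-^{(l)}]$. Now apply (4.1). ∎

### 4.2. One transformation

For orthogonal transformations we use the following standard result [7, Lems. 19.1, 19.2, 19.7, and 19.8]. Let $P$ be the exact reflection or rotation determined by the computed column being reduced, and let it act on $k$ components. Applying its computed representation to any vector $v$ gives $Pv$ with an error of norm at most $\widetilde\gamma_k\|v\|$. The same holds for $P^T$, and for the reduced column with its annihilated entries set to zero. Thus an orthogonal transformation of $Z$ satisfies (O), with the same exact matrix whether it is applied forwards or in reverse.

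For a hyperbolic rotation we include the errors in forming $c$ and $s$. Define the real numbers

$$
\widetilde s=\operatorname{sign}(\xi)\sqrt{fl(\xi^2)},\qquad \widetilde c=\sqrt{1-\widetilde s^{\,2}},\qquad\text{and let}\qquad \Gamma=\begin{bmatrix}\widetilde c&\widetilde s\\-\widetilde s&\widetilde c\end{bmatrix}.
$$

If there is no breakdown, then $|\widetilde s|<1$ and $\Gamma$ is exactly orthogonal. The model gives

$$
1/c=\widetilde c\,\langle3\rangle,\qquad s/c=\widetilde s\,\langle2\rangle,\qquad z_{ij}=\widetilde s\,r_{jj}\langle2\rangle, \tag{4.3}
$$

where $r_{jj}$ and $z_{ij}$ are the entries before the rotation.

The values computed from (3.1) satisfy

$$
y_1\langle1\rangle=cx_1\langle1\rangle-sx_2\langle1\rangle,\qquad y_2=-(s/c)y_1\langle3\rangle+(x_2/c)\langle2\rangle .
$$

Solving the first equation for $x_1$ and using (4.3), we obtain

$$
\begin{bmatrix}x_1\\y_2\end{bmatrix}=\begin{bmatrix}\widetilde c\,\langle5\rangle&\widetilde s\,\langle4\rangle\\-\widetilde s\,\langle5\rangle&\widetilde c\,\langle5\rangle\end{bmatrix}\begin{bmatrix}y_1\\x_2\end{bmatrix}.
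$$

This matrix is within $\sqrt2\gamma_5$ of $\Gamma$, so

$$
[x_1;y_2]\approx_{\widetilde\gamma_1}\Gamma[y_1;x_2]. \tag{4.4}
$$

If instead $(x_1,x_2)$ is computed from $(y_1,y_2)$ by the inverse rotation, the same calculation with $-s$ gives $[y_1;x_2]\approx_{\widetilde\gamma_1}\Gamma^T[x_1;y_2]$. This is again (4.4).

Finally, in the pivot column we have $y_1=\widetilde c\,x_1\langle4\rangle$, $x_2=\widetilde s\,x_1\langle2\rangle$, and $y_2=0$. Hence $[y_1;x_2]\approx_{\widetilde\gamma_1}\Gamma^T[x_1;0]$, which is also (4.4). Every use of the rotation therefore satisfies (H) with the same $\Gamma$.

We now fix $\epsilon$ so that

$$
\max\Big\{\prod_k(1+\mu_k)-1,\ \gamma_{2m+2}\Big\}\le\epsilon\le\frac1{100}. \tag{4.5}
$$

The product runs over the error constants of all transformations performed in steps 1 and 2 of Algorithm 1. The dense version has at most $2n$ reflections and $n$ hyperbolic rotations, so we can take $\epsilon=\widetilde\gamma_{mn}$. Condition (4.5) then requires only that $mnu$ be below an absolute constant.

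### 4.3. The factorization

Applying (4.1) to step 1 of each algorithm gives (2.2a), where $U^T$ is the product of the exact orthogonal transformations.

Suppose that Algorithm 1 runs to completion. Each row of $R$ takes part in at most one hyperbolic rotation. Lemma 4.1 therefore applies to each column of the array $[R;Z]$ and gives

$$
[t_j;0]\approx_\epsilon G[Re_j;A_2e_j],\qquad j=1\colon n,
$$

with a single orthogonal $G$. Define $C$ and $K$ by

$$
\begin{bmatrix}C\\K\end{bmatrix}=G^T\begin{bmatrix}I_n\\0\end{bmatrix}. \tag{4.6}
$$

Then $C^TC+K^TK=I$. Multiplying the column relation by $G^T$ and taking the last $q$ components gives $\|A_2e_j-Kt_j\|\le\epsilon\|t_j\|$. Thus (2.2b) holds. The definition (4.6) does not involve $T^{-1}$, which is why the conditioning of $T$ plays no part.

We next determine when the factorization can fail.

**Theorem 4.2.** *Assume (4.5). If $\omega(A)>9\epsilon$, then Algorithm 1 runs to completion.*

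*Proof.* If step 1 breaks down, then $Tv=0$ for some $v\ne0$. By (2.2a), $\|A_1v\|\le\epsilon\nu(v)$, so $\omega(A)\le\epsilon$.

Suppose that step 2 breaks down at column $j$, and let $[R;Z]$ be the current array. Then $R$ is upper triangular, $r_{jj}=t_{jj}$, and the first $j-1$ columns of $Z$ vanish. Since $fl(\xi^2)\ge1$, we also have $|z_{ij}|\ge(1-u)^2|t_{jj}|$.

Choose $v\ne0$ with $v_k=0$ for $k>j$ and $(Rv)_k=0$ for $k<j$, scaled so that $\nu(v)=1$. Put

$$
a=\|Tv\|,\qquad a'=\|A_2v\|,\qquad r=\|Rv\|=|t_{jj}v_j|,\qquad \zeta=\|Zv\|=|z_{ij}v_j| .
$$

Then $r\le a\le1.01$. Since $\epsilon\ge4u$, we have $\zeta\ge(1-\epsilon/2)r$.

Lemma 4.1, applied to the transformations performed so far, gives an orthogonal $G'$ with

$$
\|[t_k;Ze_k]-G'[Re_k;A_2e_k]\|\le\epsilon(\|t_k\|+\|Ze_k\|),\qquad k=1\colon j.
$$

Combining these columns with coefficients $v_k$ and taking norms yields

$$
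\sqrt{a^2+\zeta^2}\le\sqrt{r^2+a'^2}+1.01\epsilon+\epsilon\zeta .
$$

It follows that

$$
(1-\epsilon)(1-\epsilon/2)\sqrt{a^2+r^2}\le\sqrt{r^2+a'^2}+1.01\epsilon.
$$

Because $\sqrt{a^2+r^2}\le1.01\sqrt2$, we obtain

$$
\sqrt{a^2+r^2}-\sqrt{a'^2+r^2}\le3.2\epsilon .
$$

If $a>a'$, then using $r\le a$,

$$
a-a'\le3.2\epsilon\,\frac{\sqrt{a^2+r^2}+\sqrt{a'^2+r^2}}{a+a'}\le3.2(1+\sqrt2)\epsilon\le8\epsilon .
$$

The bound $a-a'\le8\epsilon$ is trivial otherwise. Finally, $\|A_1v\|\le a+\epsilon$ by (2.2a), so $\omega(A)\le9\epsilon$. ∎

### 4.4. Solving the ILS problem

We can now prove the main result.

**Theorem 4.3.** *Assume (4.5), and suppose that Algorithm 1 runs to completion. Then Algorithm 2 runs to completion, and there are $\Delta A$ and $\Delta b$ with*

$$
\|\Delta a_j\|\le13\epsilon\|a_j\|\quad(j=1\colon n),\qquad\|\Delta b\|\le18\epsilon\|b\|,\qquad\Delta b_2=0,
$$

*such that $(A+\Delta A)^TJ(A+\Delta A)$ is positive definite and the computed $\widehat x$ is the unique solution of*

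$$
\min_x\,\big(b+\Delta b-(A+\Delta A)x\big)^TJ\big(b+\Delta b-(A+\Delta A)x\big).
$$

*For the dense version one can take $\epsilon=\widetilde\gamma_{mn}$.*

*Proof.* Section 4.3 established (2.2). We verify the hypotheses of Lemma 2.2 with $h=f-K^Tb_2$ and $\beta=\|[f;b_2]\|$, and then apply Lemma 2.1.

*The sweeps.* Apply Lemma 4.1 to the successive vectors of the forward sweep. Apply it also to those of the reverse sweep, numbered so that $v^{(l)}=[d;0]$ and $v^{(0)}=[y;z]$. By section 4.2, both applications give the matrix $G$ in (4.6):

$$
[f;d']\approx_\epsilon G[d;b_2],\qquad [y;0]\approx_\epsilon G[d;z].
$$

Take the first $n$ components of the first relation, and multiply the second by $G^T$. This gives

$$
\|h-C^Td\|\le\epsilon(\|d\|+\beta),\qquad\|d-Cy\|\le\epsilon\|y\|,\qquad\|z-Ky\|\le\epsilon\|y\|. \tag{4.7}
$$

Thus (2.4) holds. Each sweep maps the zero vector exactly to zero, so $d=0$ implies $y=0$.

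*The scalar.* The two sums of squares in step 4 are computed with relative error at most $\epsilon$, and $\sqrt{(1+\epsilon)/(1-\epsilon)}\le1.02$. If the algorithm takes the first branch, then $\|d\|\le1.02\beta$, and case (a) of Lemma 2.2 holds with $\alpha=1$.

Otherwise $d\ne0$ and $\beta\le1.02\|d\|$. Since $d\ne0$, we have $\beta\ne0$, and also $y\ne0$ by (4.7). Hence the final value of $\sigma$ is nonzero.

By (4.7), $\|[y;z]\|\le1.5\|y\|$. The error in evaluating the inner product $f^Ty-b_2^Tz$ is therefore at most

$$
\gamma_{n+q}\,\beta\,\|[y;z]\|\le1.5\epsilon\beta\|y\|.
$$

The exact inner product differs from $h^Ty$ by $|b_2^T(z-Ky)|\le\epsilon\beta\|y\|$. Replacing a computed zero changes $\sigma$ by at most $2u\beta\|y\|\le\epsilon\beta\|y\|/2$. Altogether,

$$
|\sigma-h^Ty|\le3\epsilon\beta\|y\|.
$$

So case (b) holds, with $\alpha$ defined as the exact quotient $\|d\|^2/\sigma$.

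In either case Lemma 2.2 provides a positive definite $N$ and a vector $\widetilde f=f+\widetilde h-h$ such that

$$
N(\alpha y)=\widetilde f-K^Tb_2,\qquad\|N-C^TC\|\le18\epsilon,\qquad\|\widetilde f-f\|\le4\epsilon\beta .
$$

*The substitution.* The computed right-hand side in step 5 has components $\alpha y_i\langle n+2\rangle$. Back substitution solves the system with this right-hand side and a matrix $T+\Delta T$, where $|\Delta T|\le\gamma_n|T|$ [7, Thm. 8.5]. Dividing each equation by its factor $\langle n+2\rangle$ gives

$$
\widetilde T\widehat x=\alpha y,\qquad|\widetilde T-T|\le\gamma_{2n+2}|T|\le\epsilon|T|. \tag{4.8}
$$

In particular, $\widetilde T$ is triangular with nonzero diagonal.

Lemma 2.1 now gives perturbations of the stated size for which $\widehat x$ satisfies the normal equations. The perturbed normal matrix is $\widetilde T^TN\widetilde T$, which is positive definite. ∎

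Forward stability is an immediate consequence. Suppose in addition that (1.3) holds and that the solution $x$ is nonzero. Let

$$
\kappa_{\rm ILS}(A,b)=\lim_{\eta\to0}\sup\left\{\frac{\|\Delta x\|}{\eta\|x\|}:\ \|\Delta A\|_F\le\eta\|A\|_F,\ \|\Delta b\|\le\eta\|b\|\right\},
$$

where $x+\Delta x$ solves the perturbed problem. The bounds (1.4) are invariant under column scaling. Hence for each nonsingular diagonal $D$,

$$
\frac{\|D(x-\widehat x)\|}{\|Dx\|}\le18\epsilon\,\kappa_{\rm ILS}(AD^{-1},b)+O(\epsilon^2).
$$

This bound contains the condition number itself, so the overestimates found in [6] do not affect it.

Step 4 serves only to guarantee definiteness for nearly ill-posed problems.

**Corollary 4.4.** *Assume (4.5) and $\omega(A)>19\epsilon$. Then Algorithm 1 runs to completion, and the conclusions of Theorem 4.3 hold even if step 4 of Algorithm 2 is replaced by $\alpha=1$.*

*Proof.* Completion follows from Theorem 4.2. By (4.7),

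$$
\|h-C^TCy\|\le\epsilon\beta+3\epsilon\|y\|.
$$

Split this residual as $\rho_1+\rho_2$, with $\|\rho_1\|\le\epsilon\beta$ and $\|\rho_2\|\le3\epsilon\|y\|$. There is a symmetric $F$, a scalar multiple of a reflection or of the identity, with $Fy=\rho_2$ and $\|F\|\le3\epsilon$.

Apply Lemma 2.1 with $N=C^TC+F$, $\widetilde f=f-\rho_1$, and $\widetilde T$ from (4.8). Since $13\sqrt2\,\epsilon<\omega(A)$, the perturbed matrix satisfies (1.3) by the discussion following (2.1). ∎

## 5. Sparse problems and sequential downdating

### 5.1. Sparse problems

Forming a well conditioned basis can destroy sparsity. For example, let $A_1$ be square and upper bidiagonal with nonzero diagonal and superdiagonal entries, and let $A_2$ be a small nonzero multiple of $I_n$. Then $A_2T^{-1}$ is a full triangular matrix, and so is the lower block of the orthonormal QR factor of $A$. Forming either takes $\Omega(n^2)$ operations. We now show that Algorithms 1 and 2 need only $O(n)$ operations for this example.

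Choose index sets $\Omega_j\subseteq\{j,\dots,n\}$, with $j\in\Omega_j$, that have two properties.

1. Each row of $A$ whose first nonzero is in column $j$ is supported in $\Omega_j$.
2. If $\Omega_j\ne\{j\}$ and $\pi(j)=\min(\Omega_j\setminus\{j\})$, then $\Omega_j\setminus\{j\}\subseteq\Omega_{\pi(j)}$.

The row patterns of the symbolic upper triangular Cholesky factor of $A^TA$ are such sets. We call $j$ a child of $\pi(j)$.

Let $w_j=|\Omega_j|$, and let $m_j$ be the number of rows of $A$ whose first nonzero is in column $j$. Let $\lambda_j$ be the sum of $w_i-1$ over the children $i$ of $j$, omitting one child with the largest $w_i$. If $j$ has at most one child, then $\lambda_j=0$. Define

$$
L=\sum_{j=1}^n(m_j+\lambda_j+1)w_j,\qquad W=\sum_{j=1}^n(m_j+\lambda_j+1)w_j^2 .
$$

**Theorem 5.1.** *Let $A$ have no zero rows. Algorithm 1 can be organized to use $O(W)$ flops, and Algorithm 2 then uses $O(L)$ flops for each right-hand side. The results of section 4 hold with $\epsilon=\widetilde\gamma_L$, provided this is at most $1/100$.*

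*In particular, if the nonzeros in each row lie within $w$ consecutive columns, one can take $W=O(mw^2)$ and $L=O(mw)$.*

*Proof.* We use row merging, as in sparse orthogonal factorization [5], [8]. Call a set of nonzero rows an echelon set if their first nonzeros lie in distinct columns. An echelon set supported in $\Omega_j$ has at most $w_j$ rows.

Another row supported in $\Omega_j$ can be merged into such a set as follows. While its first nonzero lies in the same column as that of a member, annihilate this entry by a Givens rotation with that member. The row eventually vanishes or joins the set. This takes at most $w_j$ rotations and $O(w_j^2)$ flops.

Process $j=1\colon n$, first for the rows of $A_1$ and then for those of $Z$. At index $j$, start with the echelon set passed on by the child omitted from $\lambda_j$, or with the empty set if there is no child. Merge into it the rows passed on by the other children, of which there are at most $\lambda_j$. Then merge the original rows of the current block that start in column $j$.

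At most one row of the resulting set is nonzero in column $j$. Every other row still awaiting elimination is assigned to an index greater than $j$, and so is zero in that column.

- For $A_1$, remove the distinguished row and make it row $j$ of $T$. If there is no such row, the reduced matrix is rank deficient, which is the breakdown in step 1.
- For $Z$, if there is a distinguished row, apply the hyperbolic rotation to it and row $j$ of $R$. Both are supported in $\Omega_j$. Merge the transformed row of $Z$ back into the rest of the set.

In both cases the remaining set is supported in $\Omega_j\setminus\{j\}$. It has at most $w_j-1$ rows and, if nonempty, is passed on to $\pi(j)$.

This is an instance of Algorithm 1. Over both passes, index $j$ requires at most $m_j+2\lambda_j+1$ merges and one hyperbolic rotation. There are thus at most $2L$ transformations, each with error constant $\widetilde\gamma_1$, and the cost is $O(W)$.

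Since $L\ge m+\sum_jw_j$, applying the transformations to vectors, forming the inner products, and solving with $T$ cost $O(L)$ in total. Also, (4.5) holds with $\epsilon=\widetilde\gamma_L$.

For the last assertion take $\Omega_j=\{j,\dots,\min(j+w-1,n)\}$. Then $w_j\le w$, $\lambda_j=0$, and $\sum_j(m_j+1)=m+n\le2m$. ∎

The backward perturbation $\Delta A$ need not share the sparsity pattern of $A$.

### 5.2. Sequential downdating

The rows of $A_2$ need not be available together. Split them into blocks, and run the loop in step 2 of Algorithm 1 once for each block, starting from the $R$ left by the preceding block. Retain the original $T$, and use all the saved transformations in Algorithm 2. Theorem 4.3 remains valid, with the product in (4.5) taken over all these transformations.

To see this, apply Lemma 4.1 to each block separately. It gives an orthogonal relation whose input is $v_+$ after the block, together with the block's own components before it. The output is $v_+$ before the block, together with the block's own components after it.

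Append to both sides the initial components of earlier blocks and the final components of later blocks. Taken from the last block to the first, these relations form a chain. By (4.1), relation (4.2) then holds for the whole sequence, with a single $G$. This is the only consequence of Lemma 4.1 used in deriving (2.2b) and proving Theorem 4.3.

Thus observations can be removed from a least squares problem one at a time, at $O(n^2)$ flops each. After $q$ removals without breakdown, and subject to (4.5), a backward stable solution is obtained from $T$, $f$, $b_2$, and the saved rotations in $O(n^2+qn)$ flops. The backward error refers to the ILS problem formed from the original and the removed observations.
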